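\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathcal R}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Optimal control of the viscous k-FORQ/MCH equation]{On the optimal control of the viscous k-FORQ/MCH equation with large data and terminal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J20, 49K20, 93B05, 35K58}
\keywords{Optimal control, k-FORQ/MCH equation, global well-posedness, null controllability, optimality condition}

\begin{abstract}
We study distributed optimal control of the viscous k-FORQ/MCH equation on a bounded interval. Wang and Zhang solved the state equation under a smallness condition on the data. We remove this condition: the equation is globally well posed for every initial momentum in $L^2$ and every force in $L^2(0,T;H^{-1})$. Suppose that $u$ is recovered from the momentum $y=u-u_{xx}$ with the Dirichlet condition, the Neumann condition, or an intermediate Robin condition other than $u+\partial_\nu u=0$. We prove that every initial state can then be steered exactly to zero by a control supported in an arbitrarily small open set of space-time. For the excluded Robin condition we prove this when $|k|$ is small. In these cases an optimal control exists even under the constraint $y(T)=0$. We derive first-order conditions, which cover terminal constraints when the control acts up to the final time. Without terminal constraint, we also characterize quadratic growth by a second-order condition.
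\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the cubic modified Camassa--Holm equation
\begin{equation}\label{1-1}
y_t+(u^2-u_x^2)y_x+2u_xy^2+ku_x=0,\qquad y=u-u_{xx},\quad k\in\mathbb R.
\end{equation}
It goes back to Fokas \cite{Fo}, Fuchssteiner \cite{Fu}, Olver and Rosenau \cite{OR} and Qiao \cite{Qi}. As in \cite{WZ}, we refer to it as the k-FORQ/MCH equation.

For $k=0$ it is one of the integrable equations with peaked solitons. The oldest of these is the Camassa--Holm equation \cite{CH}
\[
y_t+uy_x+2u_xy=0,\qquad y=u-u_{xx}.
\]
Local well-posedness and wave breaking for \eqref{1-1} were studied in \cite{FGLQ,GLOQ}. For $k=0$ on the line, Zhang \cite{Zh} and Gao, Li and Liu \cite{GLL} constructed global weak solutions whose momentum $y$ is a finite measure. A bound for the total mass of $y$ is basic in that theory.

On the side of optimal control, Volkwein \cite{Vo} treated the Burgers equation, and Tian, Shen and Ding \cite{TSD} the viscous Camassa--Holm equation. Prescribing the final state raises a question of controllability. For the Camassa--Holm equation, Glass \cite{Gl} proved exact controllability on the circle, and Mitra \cite{Mi} proved local null controllability in the viscous case. The viscous Burgers equation with a localized control is not globally null controllable in small time \cite{FG2}. Global results for Burgers-type equations were obtained in \cite{Ch,Ma,AFS,Ro} by adding a force that acts on the whole interval.

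The closest work to ours is that of Wang and Zhang \cite{WZ}, who introduced the optimal control problem for
\begin{equation}\label{1-2}
y_t-\epsilon y_{xx}+(u^2-u_x^2)y_x+2u_xy^2+ku_x=B\omega,\qquad y=u-u_{xx}.
\end{equation}
Here $\epsilon>0$ and the control $\omega$ acts on an open set $Q_0$. Their existence and uniqueness theorem \cite[Theorem 3.1]{WZ} assumes
\begin{equation}\label{1-3}
\|y_0\|^2+C(\epsilon)T\|B\omega\|^2<\big(e^{2C(\epsilon)T}-1\big)^{-1/2}.
\end{equation}
Their proof that an optimal control exists rests on that theorem, and their second-order conditions require a small residual. We know of no later work that removes these restrictions.

Our purpose is to treat data of any size and to allow the final state to be prescribed. The boundary condition for $u$ depends on a parameter $\theta\in[0,1]$, see \eqref{2-1}; the Dirichlet condition is $\theta=1$. There are two main results.

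First, \eqref{1-3} is unnecessary. For all $\epsilon,T,k,\theta$, the solution map is an analytic diffeomorphism from the whole space of data onto the energy space (Theorem \ref{thm3.1}). Consequently an optimal control always exists when the final state is free.

Second, if $\theta\ne\frac12$, then every $y_0\in L^2$ can be steered exactly to zero, however small $Q_0$ is in space and time (Theorem \ref{thm4.2}). So the problem with the constraint $y(T)=0$ also has an optimal solution (Theorem \ref{thm4.3}). If in addition $Q_0$ contains a rectangle adjacent to a suitable endpoint, zero can be replaced by any trajectory. For $\theta=\frac12$ we obtain global null controllability only for $|k|\le k_0$, with $k_0>0$ independent of $y_0$. The case $\theta=\frac12$ with large $|k|$ is left open.

Both results come from the velocity $a=u^2-u_x^2$. It is controlled by the $L^1$ norm of $y$, and we show that this norm stays finite even under a force in $L^2(0,T;H^{-1})$. Moreover, $a_x=2u_xy$. When $\theta\neq\frac12$, a large momentum inside the control region therefore creates a large and almost constant velocity outside it, which sweeps the initial state away. The use of such a flow is the idea of Coron's return method \cite{Co}, as in \cite{Gl,Ch,Ma}. Here the relation $y=u-u_{xx}$ takes the place of the additional force used for the Burgers equation. To reach the target exactly, we write the nonlocal terms as Volterra integrals, which a Carleman estimate can absorb.

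The plan is as follows. Section 2 fixes the notation and states the control problems. Section 3 treats the state equation. Section 4 proves controllability and the existence of optimal solutions. Sections 5 and 6 contain the first-order and second-order conditions.

\section{Preliminaries}

\subsection{Notations}
Let $\Omega=(0,L)$ and $Q=\Omega\times(0,T)$, and let $Q_0\subseteq Q$ be open and nonempty. We write $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Let $V=H^1_0(\Omega)$, with $\|y\|_V=\|y_x\|$. For a time interval $I$ put
\[
W(I)=L^2(I;V)\cap H^1(I;V'),\qquad W^1(I)=L^2(I;H^2\cap V)\cap H^1(I;H).
\]
When $I=(0,T)$ we write $W$, $L^2(V)$, $C(H)$, and so on.

We use the following standard facts \cite{LM,Li}. The space $W(I)$ embeds continuously in $C(\bar I;H)$ and compactly in $L^2(I;H)$, and $W^1(I)$ embeds in $C(\bar I;V)$. The map $y\mapsto(y_t-\epsilon y_{xx},y(0))$ is an isomorphism from $W$ onto
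\[
Y=L^2(V')\times H.
\]
It is also an isomorphism from $W^1$ onto $L^2(Q)\times V$, a fact we call maximal regularity.

Fix $\theta\in[0,1]$. We denote by $u=Ky$ the solution of
\begin{equation}\label{2-1}
u-u_{xx}=y\ \text{ in }\Omega,\qquad \theta u+(1-\theta)\partial_\nu u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\partial_\nu$ is the outward derivative. The function $h(x)=(1-\theta)\cosh x+\theta\sinh x$ satisfies the boundary condition at $0$, and
\begin{equation}\label{2-2}
h''=h,\qquad h^2-h'^2=\kappa:=1-2\theta.
\end{equation}
The kernel of $K$ is $h(\min(x,s))\,h(L-\max(x,s))$ divided by the positive number $\theta h(L)+(1-\theta)h'(L)$. Hence
\begin{equation}\label{2-3}
\|Ky\|_\infty+\|(Ky)_x\|_\infty\le C_K\|y\|_1.
\end{equation}

For $u\in H^2(\Omega)$, with $y=u-u_{xx}$ and $a=u^2-u_x^2$, define
\[
\Phi(u)=ay+ku,\qquad \F(y)=\Phi(Ky).
\]
The maps $\Phi:H^2\to H$ and $\F:H\to H$ are continuous polynomials of degree three. In particular they are analytic, and Lipschitz on bounded sets. For $u\in H^3$,
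\begin{equation}\label{2-4}
a_x=2u_xy,\qquad \Phi(u)_x=ay_x+u_x(2y^2+k).
\end{equation}

\begin{remark}
In \cite{WZ}, some derivatives of $y$ are also required to vanish on $\partial\Omega$. This overdetermines a second-order equation, so we keep only $y=0$. That paper uses both $u\in V$ and the formula $u=\frac12e^{-|x|}*y$. These are the cases $\theta=1$ and $\theta=\frac12$ of \eqref{2-1}, with $y$ extended by zero in the second.
\end{remark}

\subsection{Formulation of the optimal control problems}
Let $U=L^2(Q_0)$ and $X=W\times U$, and let $B:U\to L^2(Q)$ be extension by zero. Let $G$ be any bounded linear operator from $W$ to a real Hilbert space $S$. For $z_d\in S$ and $\delta>0$ put
\[
J(y,\omega)=\frac12\|Gy-z_d\|_S^2+\frac\delta2\|\omega\|_U^2 .
\]
Given $y_0\in H$, define $\mathcal E:W\to Y$ and $e:X\to Y$ by
\[
\mathcal E(y)=\big(y_t-\epsilon y_{xx}+\F(y)_x,\ y(0)\big),\qquad e(y,\omega)=\mathcal E(y)-(B\omega,y_0).
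\]
The problem of \cite{WZ} is
\begin{equation}\label{P}
\min J(y,\omega)\quad\text{subject to}\quad e(y,\omega)=0.
\end{equation}
For $y_T\in H$ we also consider
\begin{equation}\label{PT}
\min J(y,\omega)\quad\text{subject to}\quad e(y,\omega)=0,\quad y(T)=y_T.
\end{equation}
For $c\ge0$ and $(\lambda,\mu)\in Y'=L^2(V)\times H$, the augmented Lagrangian is
\[
\mathcal L_c(y,\omega,\lambda,\mu)=J(y,\omega)+\langle e(y,\omega),(\lambda,\mu)\rangle+\frac c2\|e(y,\omega)\|_Y^2.
\]
Primes on $\mathcal L_c$ and $e$ denote derivatives in $(y,\omega)$.

\section{Existence and uniqueness of weak solution}

This section concerns the problem
\begin{equation}\label{3-1}
y_t-\epsilon y_{xx}+\F(y)_x=f\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.
\end{equation}

\begin{definition}
A weak solution of \eqref{3-1} is a function $y\in W$ with $\mathcal E(y)=(f,y_0)$.
\end{definition}

We state two lemmas in a form that will also serve in Section 4.

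\begin{lemma}\label{lem3.1}
Let $N:[0,T]\times H\to H$ be continuous, and Lipschitz on bounded subsets of $H$ uniformly in $t$. For $(f,y_0)\in Y$, the problem
\[
y_t-\epsilon y_{xx}+N(t,y)_x=f,\qquad y(0)=y_0
\]
has a unique maximal solution, of class $W$ on compact subintervals of its interval of existence. If $\|y(t)\|$ is bounded on that interval, then $y\in W(0,T)$. This is the case if $\|N(t,y(t))\|\le C(1+\|y(t)\|)$.
\end{lemma}

\begin{proof}
Solutions of $y_t-\epsilon y_{xx}=F$ satisfy
\begin{equation}\label{3-2}
\frac d{dt}\|y\|^2+\epsilon\|y_x\|^2\le\epsilon^{-1}\|F\|_{V'}^2.
\end{equation}
Map $\tilde y$ to the solution with $F=f-N(t,\tilde y)_x$ and initial value $y_0$. Consider the closed unit ball of $C([0,\tau];H)$ centered at the solution with $F=f$. By \eqref{3-2}, for small $\tau$ the map preserves this ball and has Lipschitz constant $O(\sqrt\tau)$. The time $\tau$ depends on the data only through bounds for $\|y_0\|$ and $\|f\|_{L^2(V')}$. This gives local existence and continuation. Uniqueness and the last assertion follow from \eqref{3-2} and Gronwall's inequality.
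\end{proof}

\begin{lemma}\label{lem3.2}
Let $y\in W(I)$ and $u\in L^\infty(I;H^2)$ satisfy $y=u-u_{xx}$ and
\[
y_t-\epsilon y_{xx}+\sigma\Phi(u)_x=f_1+g_x,
\]
where $\sigma=\pm1$ and $f_1,g\in L^2(I;H)$. For every $\eta>0$ and $s<t$ in $\bar I$,
\begin{equation}\label{3-3}
\|y(t)\|_1\le\|y(s)\|_1+L\eta+\int_s^t\Big(\|u_x\|_\infty\big(2\eta\|y\|_1+|k|L\big)+\|f_1\|_1+\frac{\|g\|^2}{4\epsilon\eta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Put $b(r)=\sqrt{\eta^2+r^2}$ and $\Psi(r)=\eta-\eta^2/b(r)$. Then
\[
|b'|\le1,\quad 0<b''\le1/\eta,\quad \Psi'(r)=rb''(r),\quad\Psi(0)=0,\quad0\le\Psi\le\eta.
\]
We test the equation with $b'(y)\in L^2(I;V)$. The chain rule holds by density of smooth functions in $W(I)$, and gives
\[
\frac d{dt}\int_\Omega b(y)+\epsilon\int_\Omega b''(y)y_x^2
=\sigma\int_\Omega a\,\Psi(y)_x+\int_\Omega(f_1-\sigma ku_x)b'(y)-\int_\Omega g\,b''(y)y_x.
\]
Since $\Psi(y)$ vanishes on $\partial\Omega$, the first term on the right equals $-2\sigma\int_\Omega u_xy\Psi(y)$. This is at most $2\eta\|u_x\|_\infty\|y\|_1$. The last term is at most $\epsilon\int_\Omega b''(y)y_x^2+\|g\|^2/(4\epsilon\eta)$. Now integrate in time and use $|r|\le b(r)\le|r|+\eta$.
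\end{proof}

\begin{theorem}\label{thm3.1}
Let $\epsilon,T>0$, $k\in\mathbb R$ and $\theta\in[0,1]$. For every $y_0\in H$ and $f\in L^2(V')$, problem \eqref{3-1} has a unique weak solution. The number $M=\max_t\|y(t)\|_1$ satisfies
\begin{equation}\label{3-4}
M\le2^{1+\Gamma}\big(\|y_0\|_1+\sqrt{2L}\big),\qquad
\Gamma=4C_K(4+|k|L)T+\frac1{2\epsilon}\|f\|^2_{L^2(V')}.
\end{equation}
If $f\in L^2(Q)$, then also
\begin{equation}\label{3-5}
M\le e^{C_K|k|LT}\big(\|y_0\|_1+\|f\|_{L^1(Q)}\big).
\end{equation}
With $C$ depending only on $C_K$, we have for all $t\le T$
\begin{equation}\label{3-6}
\|y(t)\|^2+\epsilon\int_0^t\|y_x\|^2\le\|y_0\|^2+\frac2\epsilon\|f\|_{L^2(V')}^2+CT\big(\epsilon^{-2}M^8+|k|M^2\big).
\end{equation}
The map $\mathcal E:W\to Y$ is an analytic diffeomorphism, and $\mathcal E^{-1}$ is Lipschitz on bounded sets.
\end{theorem}

\begin{proof}
Let $y$ be the maximal solution given by Lemma \ref{lem3.1}.

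Step 1. We bound the $L^1$ norm. Write $f=g_x$ with $\|g(t)\|=\|f(t)\|_{V'}$. Put $R_n=2^n(\|y_0\|_1+\sqrt{2L})$ for $n\ge0$. Let $t_n$ be the first time at which $\|y\|_1=R_n$, if there is one. If $t_{n+1}$ exists, apply \eqref{3-3} on $[t_n,t_{n+1}]$ with $\eta=1/R_n$. Since $L/R_n\le R_n/2$, we obtain from \eqref{2-3}
\[
\frac{R_n}2\le R_n\int_{t_n}^{t_{n+1}}\Big(2C_K(4+|k|L)+\frac{\|f\|^2_{V'}}{4\epsilon}\Big)dt.
\]
Divide by $R_n/2$ and sum. It follows that $t_n$ can exist only for $n\le\Gamma$, which proves \eqref{3-4} on the interval of existence. If $f\in L^2(Q)$, take $f_1=f$ and $g=0$ in \eqref{3-3} and let $\eta\to0$. Gronwall's inequality gives \eqref{3-5}.

Step 2. We bound the energy. Testing with $y$ and using \eqref{2-4}, we get
\[
\frac12\frac d{dt}\|y\|^2+\epsilon\|y_x\|^2=-\int_\Omega u_x(y^3+ky)+\langle f,y\rangle.
\]
We have $\|y\|_\infty^{3/2}\le\frac32\int_\Omega|y|^{1/2}|y_x|\le\frac32M^{1/2}\|y_x\|$. Therefore
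\[
\Big|\int_\Omega u_xy^3\Big|\le C_KM^2\|y\|_\infty^2\le CM^{8/3}\|y_x\|^{4/3}\le\frac\epsilon4\|y_x\|^2+C\epsilon^{-2}M^8.
\]
The remaining terms are at most $C_K|k|M^2+\frac\epsilon4\|y_x\|^2+\epsilon^{-1}\|f\|_{V'}^2$. This proves \eqref{3-6}, and Lemma \ref{lem3.1} gives $y\in W$. Thus $\mathcal E$ is bijective.

Step 3. We study the dependence on the data. By Steps 1 and 2, bounded sets of data give solutions bounded in $C(H)$. Apply \eqref{3-2} and Gronwall's inequality to the difference of two solutions, and estimate its time derivative from the equation. This gives the Lipschitz property. Finally, $\mathcal E$ is a continuous polynomial with
\[
\mathcal E'(y)m=\big(m_t-\epsilon m_{xx}+(\F'(y)m)_x,\ m(0)\big).
\]
By Lemma \ref{lem3.1} with $N(t,m)=\F'(y(t))m$, this operator is an isomorphism from $W$ onto $Y$. The analytic inverse function theorem completes the proof.
\end{proof}

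Since $\mathcal E$ maps $W$ into $Y$, the hypotheses on $(f,y_0)$ are also necessary for a weak solution to exist. With a wider notion of solution one can include peakon data, whose momentum is a measure.

\begin{corollary}
Let $y_0$ be a finite signed measure on $\Omega$, let $f\in L^2(V')$, and let $\Delta$ be the Dirichlet Laplacian. The equation
\[
y(t)=e^{\epsilon t\Delta}y_0+\int_0^te^{\epsilon(t-s)\Delta}\big(f-\F(y)_x\big)(s)\,ds
\]
has a unique solution in $L^\infty(0,T;L^1(\Omega))$. It belongs to $W(t,T)$ for every $t\in(0,T)$.
\end{corollary}

\begin{proof}
The image formula for the heat kernel gives
\[
\|e^{\epsilon t\Delta}w_x\|_1\le Ct^{-1/2}\|w\|_1,\qquad\|e^{\epsilon t\Delta}w_x\|\le Ct^{-3/4}\|w\|_1\qquad(0<t\le T),
\]
where the derivative is placed on the kernel. By \eqref{2-3}, $\F$ is Lipschitz on bounded subsets of $L^1$. The first bound then gives local existence by contraction, and uniqueness on any interval. The second shows that $y(t)\in H$ for small $t>0$. The weak solution on $(t,T)$ starting from $y(t)$ satisfies the corresponding integral equation, so it continues $y$.
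\end{proof}

\begin{remark}\label{rem3.1}
By \eqref{2-4} and $\|y\tilde y\|\le C\|y\|\,\|\tilde y\|_V$, the map $y\mapsto\F(y)_x$ is a continuous polynomial from $W$ to $L^2(Q)$. Let $y,\tilde y$ be weak solutions with the same $f\in L^2(Q)$ and with initial values in a bounded subset of $H$. Maximal regularity, applied to $ty$ and $t(y-\tilde y)$, shows that for $0<t'<T$
\[
y\in W^1(t',T),\qquad\|y(t')-\tilde y(t')\|_V\le C(t')\|y(0)-\tilde y(0)\|.
\]
\end{remark}

\section{Optimal control problem}

By Theorem \ref{thm3.1}, the state $y(\omega)=\mathcal E^{-1}(B\omega,y_0)$ and the reduced cost $j(\omega)=J(y(\omega),\omega)$ are defined and analytic on all of $U$.

\begin{theorem}\label{thm4.1}
For all data, problem \eqref{P} has an optimal solution. Every minimizing sequence of controls has a subsequence converging strongly to an optimal control. The same is true of \eqref{PT} whenever it has an admissible pair.
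\end{theorem}

\begin{proof}
A minimizing sequence $\omega_n$ is bounded in $U$, so $y_n=y(\omega_n)$ is bounded in $W$. Along a subsequence, $\omega_n\rightharpoonup\omega^*$ and $y_n\rightharpoonup y^*$. Then $y_n\to y^*$ in $L^2(H)$, and $y_n$ is bounded in $C(H)$. Hence $\F(y_n)\to\F(y^*)$ in $L^2(H)$. All other terms in the constraints are linear and continuous, so $(y^*,\omega^*)$ is admissible. Both terms of $J$ are weakly lower semicontinuous. Thus $(y^*,\omega^*)$ is optimal and each term converges. In particular $\|\omega_n\|_U\to\|\omega^*\|_U$, which gives strong convergence.
\end{proof}

The rest of this section constructs admissible pairs for \eqref{PT}. We treat the two sides of the control region separately. For a time interval $I$ and $\sigma=\pm1$, put
\begin{gather*}
Z(I)=L^2(I;H^4)\cap H^1(I;H^2)\subset C(\bar I;H^3),\\
\R_\sigma(u)=(\partial_t-\epsilon\partial_x^2)(u-u_{xx})+\sigma\Phi(u)_x .
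\end{gather*}
The map $\R_\sigma:Z(I)\to L^2(I;H)$ is a continuous polynomial. The reflection $x\mapsto L-x$ exchanges $\R_1$ and $\R_{-1}$, as well as the two boundary conditions in \eqref{2-1}. So it suffices to study the left side, for both signs $\sigma$.

Let $Z_0(I)$ consist of those $u\in Z(I)$ that satisfy the boundary condition of \eqref{2-1} at $x=0$ and whose momentum $y=u-u_{xx}$ vanishes on $\partial\Omega$. These are exactly the functions
\begin{equation}\label{4-1}
u=\alpha(t)h+K_0y,\qquad K_0y(x)=-\int_0^x\sinh(x-s)y(s)\,ds,
\end{equation}
with $y\in W^1(I)$ and $\alpha=(u+u_x)|_{x=0}\in H^1(I)$. We use $\alpha$ as a scalar control. In the next three lemmas, $\ell\in(0,L)$ and $\sigma$ are fixed.

We need the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, in the following consequence of \cite[Lemma 1.3]{FG1}. Let $0<\ell_1<\ell_2<L$ and $\tau>0$. There are a positive function $\gamma\in C^2(\bar\Omega)$, decreasing on $[0,\ell_1]$, and constants $s_0,C$ such that
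\begin{multline}\label{4-2}
\int_0^d\!\!\int_\Omega e^{-2\gamma\xi}\big(\xi\varphi_x^2+\xi^3\varphi^2\big)\\
\le C\int_0^d\!\!\int_\Omega e^{-2\gamma\xi}|\varphi_t+\epsilon\varphi_{xx}|^2+C\int_0^d\!\!\int_{\ell_1}^{\ell_2}e^{-2\gamma\xi}\xi^3\varphi^2
\end{multline}
for $0<d\le\tau$, $s\ge s_0d$, $\xi(t)=s/(t(d-t))$ and $\varphi\in W^1(0,d)$. The monotonicity of $\gamma$ comes from the usual choice of weight. Namely, $\gamma$ is a decreasing function of an auxiliary function that is positive in $\Omega$, zero on $\partial\Omega$, and without critical points outside $(\ell_1,\ell_2)$.

\begin{lemma}\label{lem4.1}
Let $\hat u\in Z_0(0,\tau)$. There are $\eta,C>0$ with the following property. If $\beta_0\in\mathbb R$ and $m_0\in V$ satisfy $|\beta_0|+\|m_0\|\le\eta$, then some $v\in Z_0(0,\tau)$ satisfies
\begin{gather*}
v(0)=\beta_0h+K_0m_0,\qquad v(\tau)=0,\qquad\|v\|_Z\le C(|\beta_0|+\|m_0\|_V),\\
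\R_\sigma(\hat u+v)=\R_\sigma(\hat u)\quad\text{in }(0,\ell)\times(0,\tau).
\end{gather*}
The constants depend only on $L,\ell,\epsilon,\theta,\tau$ and on upper bounds for $|k|$ and $\|\hat u\|_Z$.
\end{lemma}

\begin{proof}
Fix $\ell<\ell_1<\ell_2<L$ and a smooth $\zeta$ equal to $1$ on $[0,\ell]$ and to $0$ on $[\ell_1,L]$. Put $\beta(t)=\beta_0(1-2t/\tau)_+$. We seek $v=\beta h+K_0m$, where
\begin{equation}\label{4-3}
m_t-\epsilon m_{xx}+\sigma\big(\zeta[\Phi(\hat u+v)-\Phi(\hat u)]\big)_x=g,\qquad m(0)=m_0,
\end{equation}
and $g$ vanishes for $x\notin(\ell_1,\ell_2)$. Write $[m]_I=\|m\|_{C(\bar I;H)}+\|m\|_{L^2(I;V)}$.

Step 1. On $(0,\tau/2)$ take $g=0$. While $|\beta|+\|m\|\le1$ we have $\|\Phi(\hat u+v)-\Phi(\hat u)\|\le C(|\beta|+\|m\|)$. For small $\eta$, Lemma \ref{lem3.1} and \eqref{3-2} therefore give a solution with
\[
[m]_{(0,\tau/2)}\le C(|\beta_0|+\|m_0\|).
\]
For $t\ge\tau/2$ we have $\beta=0$, and \eqref{4-3} reads
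\begin{equation}\label{4-4}
m_t-\epsilon m_{xx}+(Pm)_x+N(t,m)_x=g.
\end{equation}
Here $\|N(t,m)\|\le C\|m\|^2$ for $\|m\|\le1$, and, with $\hat y=\hat u-\hat u_{xx}$,
\[
Pm=\sigma\zeta\big[(\hat u^2-\hat u_x^2)m+(2\hat u\hat y+k)K_0m-2\hat u_x\hat y\,(K_0m)_x\big].
\]
The coefficients of $P$ are bounded.

Step 2. We control the linear part on a subinterval of length $d$, which we translate to $(0,d)$. The adjoint equation is $-\varphi_t-\epsilon\varphi_{xx}=P^*\varphi_x$. By \eqref{4-1} and the choice of $\zeta$,
\[
|P^*w(x)|\le C|w(x)|+C\,1_{\{x<\ell_1\}}\int_x^{\ell_1}|w(x')|\,dx'.
\]
The weight $e^{-\gamma\xi}$ is increasing in $x$ on $[0,\ell_1]$. Hence
\[
\|e^{-\gamma\xi}P^*\varphi_x\|\le C\|e^{-\gamma\xi}\varphi_x\|,
\]
with $C$ independent of $\xi$. Take $s=s_1d$ in \eqref{4-2}, so that $\xi\ge4s_1/\tau$. For a large fixed $s_1$, the first term on the right is absorbed by the left side. On $(d/4,3d/4)$ we have $\xi\le C/d$, and the energy estimate for the adjoint equation gives $\|\varphi(0)\|\le C\|\varphi(t)\|$. It follows that
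\[
\|\varphi(0)\|^2\le e^{C/d}\int_0^d\!\!\int_{\ell_1}^{\ell_2}\varphi^2,
\]
first for final values in $V$, and then by density for final values in $H$. By duality and \eqref{3-2}, the linear equation $\tilde m_t-\epsilon\tilde m_{xx}+(P\tilde m)_x=g$ can be steered from any $\tilde m(0)\in H$ to $\tilde m(d)=0$, with
\begin{equation}\label{4-5}
\|g\|_{L^2}+[\tilde m]_{(0,d)}\le e^{C/d}\|\tilde m(0)\|.
\end{equation}

Step 3. We iterate on shrinking intervals, a device used in \cite{LTT,ACU}. Split $[\tau/2,\tau)$ into consecutive intervals $I_n$ of length $\frac\tau4(\frac23)^n$, $n\ge1$. Let $m_n$ be the value of $m$ at the left end of $I_n$. On $I_n$ use in \eqref{4-4} the control that steers the linear solution $\tilde m$ from $m_n$ to zero. The right side of \eqref{4-5} is at most
\[
r_n=e^{C_1(3/2)^n}\|m_n\|.
\]
The difference $m-\tilde m$ starts from zero and solves the linear equation with source $-N(t,m)_x$. So it is $O(r_n^2)$ as long as $\|m\|\le2r_n\le1$. Hence there are $r_*,C_2>0$ such that, if $r_n\le r_*$, the solution exists on $I_n$ and
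\[
[m]_{I_n}\le2r_n,\qquad\|m_{n+1}\|\le C_2r_n^2.
\]
Choose $D>4C_1$ with $e^{C_1-D}\le r_*$ and $C_2\le e^{D/2-2C_1}$. By Step 1, $\vartheta=e^{3D/2}\|m_1\|\le1$ if $\eta$ is small. If $\|m_n\|\le\vartheta e^{-D(3/2)^n}$, then $r_n\le r_*$ and
\[
\|m_{n+1}\|\le C_2\vartheta^2e^{-2(D-C_1)(3/2)^n}\le\vartheta e^{-D(3/2)^{n+1}}.
\]
By induction this holds for all $n$, and $\sum r_n\le C\|m_1\|$. We obtain a solution $m\in W(0,\tau)$ of \eqref{4-3} with
\[
m(\tau)=0,\qquad\|g\|_{L^2}+[m]_{(0,\tau)}\le C(|\beta_0|+\|m_0\|).
\]
By \eqref{2-4} and $\|m^2\|\le C\|m\|\|m\|_V$, the term containing $\Phi$ in \eqref{4-3} has $H$ norm at most $C(|\beta|+\|m\|_V)$. Maximal regularity now gives the bound for $\|v\|_Z$.
\end{proof}

The next lemma brings a large state close to the target in a short time.

\begin{lemma}\label{lem4.2}
Assume $\theta\ne\frac12$. Let $f\in L^2(0,\tau;H)$, $\alpha_0,\alpha_1\in\mathbb R$, $y^0\in V$ and $\psi\in C_c^\infty(\Omega)$. If $\sigma\kappa>0$, assume $\psi=0$. For every $\eta>0$ there are arbitrarily small $\tau'>0$ and $u=\alpha h+K_0y\in Z_0(0,\tau')$ such that $\R_\sigma(u)=f$ in $(0,\ell)\times(0,\tau')$ and
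\[
\alpha(0)=\alpha_0,\quad y(0)=y^0,\qquad\alpha(\tau')=\alpha_1,\quad\|y(\tau')-\psi\|\le\eta.
\]
\end{lemma}

\begin{proof}
Let $A$ be large and $\tau'=3A^{-3/2}$. Let $\alpha$ be piecewise linear, with values $\alpha_0,A,A,\alpha_1$ at $0,\tau'/3,2\tau'/3,\tau'$. Then
\begin{equation}\label{4-6}
\int_0^{\tau'}\alpha^2\,dt\ge A^{1/2},\qquad\int_0^{\tau'}\big((1+|\alpha|)^{4/3}+\|f\|\big)dt\le CA^{-1/6}.
\end{equation}
All constants in this proof are independent of $A$.

Extend $\psi$ by zero. Choose a smooth $\zeta$ equal to $1$ on $[0,\ell]\cup\operatorname{supp}\psi$ and to $0$ near $L$. Put
\[
\bar y(x,t)=\zeta(x)\,\psi\Big(x-|\kappa|\int_t^{\tau'}\alpha^2\Big),\qquad g=\bar y_t+\sigma\kappa\alpha^2\bar y_x.
\]
Then $\bar y$ vanishes on $\partial\Omega$, is bounded in $C^2(\bar\Omega)$, and satisfies $\bar y(\tau')=\psi$. Since $\sigma\kappa=-|\kappa|$ unless $\psi=0$, we have $g=0$ for $x<\ell$.

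Let $y$ be the maximal solution of $\R_\sigma(\alpha h+K_0y)=f+g$ with $y(0)=y^0$, given by Lemma \ref{lem3.1}. The difference $m=y-\bar y$ satisfies
\[
m_t-\epsilon m_{xx}+\sigma am_x=r:=f+\epsilon\bar y_{xx}-\sigma(a-\kappa\alpha^2)\bar y_x-\sigma u_x(2y^2+k).
\]
Put $\rho(x)=e^{-\sigma(\sgn\kappa)x}$ and $E=\int_\Omega\rho m^2$. Testing with $2\rho m$ and using $a_x=2u_xy$, we find
\[
E'+2\epsilon\int_\Omega\rho m_x^2+\sgn\kappa\int_\Omega\rho am^2=\epsilon E+2\sigma\int_\Omega\rho u_xym^2+2\int_\Omega\rho mr.
\]
Fix $R$, independent of $A$, with $E(0)\le R-1$. As long as $E\le R$, the norm $\|y\|$ is bounded. Then \eqref{2-2}, \eqref{4-1} and $\|m\|_\infty^2\le2\|m\|\|m_x\|$ give
\[
\|u_x\|_\infty+\|a-\kappa\alpha^2\|_\infty\le C(1+|\alpha|),\qquad\int_\Omega|m|^3\le C\|m_x\|^{1/2}.
\]
Consequently
\[
E'+2\epsilon e^{-L}\|m_x\|^2+|\kappa|\alpha^2E\le C(1+|\alpha|)\big(1+\|m_x\|^{1/2}\big)+C\|f\|,
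\]
and Young's inequality yields
\[
E'+|\kappa|\alpha^2E\le C\big((1+|\alpha|)^{4/3}+\|f\|\big).
\]
By \eqref{4-6}, $E$ does not reach $R$ when $A$ is large. So $y$ exists on $[0,\tau']$, and
\[
E(\tau')\le Re^{-|\kappa|A^{1/2}}+CA^{-1/6}\longrightarrow0\qquad(A\to\infty).
\]
Finally, $\Phi(u)_x\in L^2(0,\tau';H)$ by \eqref{2-4}. Maximal regularity gives $y\in W^1(0,\tau')$.
\end{proof}

For $\theta=\frac12$ we have $\kappa=0$, and the transport used above disappears. We use instead the term $2u_xy^2$, which gives one-sided bounds of Oleinik type.

\begin{lemma}\label{lem4.3}
Assume $\theta=\frac12$. For every $\eta>0$ there is $k_0\in(0,1]$, depending only on $\eta$ and $L$, with the following property. If $|k|\le k_0$, then for all $\alpha_0\in\mathbb R$ and $y^0\in V$ the conclusion of Lemma \ref{lem4.2} holds for this $\eta$, with $f=0$, $\psi=0$ and $\alpha_1=0$.
\end{lemma}

\begin{proof}
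Step 1. Put $\eta'=\eta/\sqrt L$, $c_L=2e^L$ and $s_2=4/\eta'$. Choose $s_1$ large and $k_0\le1$ small, so that $\sqrt{c_Lk_0}<\eta'/2$ and the solution of
\begin{equation}\label{4-7}
\frac{dp}{ds}=c_L(p^2+k_0)
\end{equation}
with $p(0)=2/s_1+\sqrt{c_Lk_0}$ stays below $\eta'$ on $[0,s_2+1]$.

For large $A$, let $\alpha$ equal $\sigma A$ on a first plateau of duration $s_1/A$, and $-\sigma A$ on a second plateau of duration $s_2/A$. Three linear ramps, each of duration $A^{-2}$, join the successive values $\alpha_0,\sigma A,-\sigma A,0$. The total time is $\tau'=O(1/A)$, and $\int|\alpha|\,dt$ is bounded independently of $A$.

Let $y$ be the maximal solution of $\R_\sigma(\alpha h+K_0y)=0$ with $y(0)=y^0$. We have
\[
u_x=\tfrac12\alpha e^x+(K_0y)_x,\qquad\|(K_0y)_x\|_\infty\le e^L\|y\|_1.
\]
Let the parameter in \eqref{3-3} tend to zero and apply Gronwall's inequality. This bounds $\|y\|_1$ independently of $A$. For fixed $A$, the functions $u$ and $u_x$ are therefore bounded. By Lemma \ref{lem3.1} and maximal regularity, $y\in W^1(0,\tau')$; in particular $y$ is bounded. For large $A$ we have $|u_x|\le e^LA$ throughout. Moreover, $\sigma u_x\ge A/4$ on the first plateau and $-\sigma u_x\ge A/4$ on the second.

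Step 2. We use the following comparison principle. Fix a sign, and let $p(t)\ge0$ be $C^1$ with
\[
p_t\pm\sigma u_x(2p^2+k)\ge0.
\]
Then the inequality $\pm y\le p$ is preserved forward in time. Indeed, $w=\pm y-p$ satisfies
\[
w_t-\epsilon w_{xx}+\sigma aw_x\le C|w|,
\]
with $a$ bounded. Test with $w_+\in L^2(V)$ and apply Gronwall's inequality.

Use the variable $s=At$. Nonnegative solutions of \eqref{4-7} are barriers for both signs at all times. On a plateau beginning at $s_*$, the function $p=2/(s-s_*)+\sqrt{c_Lk_0}$ satisfies
\[
\frac{dp}{ds}+\frac12p^2-e^Lk_0\ge0,
\]
and it tends to $+\infty$ as $s\downarrow s_*$. It therefore bounds $y$ on the first plateau and $-y$ on the second.

At the end of the first plateau, $y\le2/s_1+\sqrt{c_Lk_0}$. The remaining duration in $s$ is $s_2+2/A$, so $y(\tau')\le\eta'$ by \eqref{4-7}. At the end of the second plateau, $-y\le\eta'/2+\sqrt{c_Lk_0}<\eta'$. The last ramp has duration $1/A$ in $s$, so \eqref{4-7} gives $-y(\tau')\le\eta'$ for large $A$. Thus $\|y(\tau')\|\le\eta$.
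\end{proof}

We now join the two sides. A \emph{trajectory} is a pair $(\hat y,\hat\omega)\in X$ solving \eqref{3-1} with $f=B\hat\omega$ and with an arbitrary initial value.

\begin{theorem}\label{thm4.2}
Let $Q_1=(x_1,x_2)\times(t_0,t_1)\subseteq Q_0$ be a nonempty rectangle, and let $(\hat y,\hat\omega)$ be a trajectory. Say that $q\in L^2(Q_1)\subseteq U$ \emph{steers} $y^0\in H$ to $\hat y$ if the solution with force $B(\hat\omega+q)$ and $y(t_0)=y^0$ satisfies $y(t_1)=\hat y(t_1)$.

\textup{(1)} For all $\theta$ and $k$ there are $\eta,C>0$ such that every $y^0$ with $\|y^0-\hat y(t_0)\|\le\eta$ is steered to $\hat y$ by some $q$ with $\|q\|_U\le C\|y^0-\hat y(t_0)\|$.

\textup{(2)} Every $y^0\in H$ can be steered to $\hat y$ in each of the following cases:
\begin{itemize}
\item[(a)] $(\hat y,\hat\omega)=(0,0)$ and $\theta\ne\frac12$;
\item[(b)] $(\hat y,\hat\omega)=(0,0)$, $\theta=\frac12$ and $|k|\le k_0$, where $k_0>0$ depends only on $L$, $\epsilon$ and $Q_1$;
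\item[(c)] $\theta>\frac12$ and $x_2=L$, or $\theta<\frac12$ and $x_1=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $t'=(t_0+t_1)/2$, $I=(t',t_1)$ and $\ell=(x_1+x_2)/2$. Let $\tilde y$ be the solution with force $B\hat\omega$ and $\tilde y(t_0)=y^0$. We take $q=0$ before $t'$. By Remark \ref{rem3.1}, the functions $\tilde u=K\tilde y$ and $\hat u=K\hat y$ belong to $Z_0(I)$, and so do their reflections.

Step 1. It suffices to find $u^-,u^+\in Z(I)$ such that:
\begin{itemize}
\item $u^\pm(t')=\tilde u(t')$ and $u^\pm(t_1)=\hat u(t_1)$;
\item $u^-$ satisfies the boundary conditions for $u$ and $y$ at $0$, and $u^+$ satisfies them at $L$;
\item $\R_1(u^-)=B\hat\omega$ for $x<x_1$, and $\R_1(u^+)=B\hat\omega$ for $x>x_2$.
\end{itemize}
Indeed, let $\chi(x)$ be smooth, equal to $1$ near $[0,x_1]$ and to $0$ near $[x_2,L]$. Put
\[
u=\chi u^-+(1-\chi)u^+,\qquad y=u-u_{xx},\qquad q=\R_1(u)-\R_1(\hat u).
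\]
Then $y\in W^1(I)$ and $u=Ky$. The function $q$ is square integrable and vanishes for $x\notin(x_1,x_2)$. Also $y(t')=\tilde y(t')$ and $y(t_1)=\hat y(t_1)$. By uniqueness, $q$ steers $y^0$ to $\hat y$.

Step 2. We prove (1). Write $\tilde u(t')-\hat u(t')=\beta_0h+K_0m_0$. By Remark \ref{rem3.1} and \eqref{2-3},
\[
|\beta_0|+\|m_0\|_V\le C\|y^0-\hat y(t_0)\|.
\]
Lemma \ref{lem4.1} with $\sigma=1$ gives $u^-=\hat u+v$. After reflection, the same lemma with $\sigma=-1$ and with $L-\ell$ in place of $\ell$ gives $u^+$. We obtain $\|u-\hat u\|_Z\le C\|y^0-\hat y(t_0)\|$. Since $\R_1$ is Lipschitz on bounded sets, the bound for $q$ follows.

Step 3. We prove (2). Translate $I$ to $(0,2\tau)$ and write $\hat u=\hat\alpha h+K_0\hat y$. One radius $\eta$ in Lemma \ref{lem4.1} serves for the restrictions of $\hat u$ to all intervals $(\tau',\tau'+\tau)$ with $0<\tau'\le\tau$.

In case (a), Lemma \ref{lem4.2} with $f=0$, $\psi=0$ and $\alpha_1=0$ leads from $\tilde u(0)$ to a state with $\alpha(\tau')=0$ and $\|y(\tau')\|\le\eta$, for some $\tau'\le\tau$. Apply Lemma \ref{lem4.1} on $(\tau',\tau'+\tau)$, and continue by zero. The concatenation is $u^-$. The reflected construction gives $u^+$.

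In case (b), use Lemma \ref{lem4.3} in place of Lemma \ref{lem4.2}. Here $\hat u=0$, so the radii for the two sides can be chosen independently of $k\in[-1,1]$. Hence $k_0$ depends only on $L$, $\epsilon$ and $Q_1$.

In case (c), suppose first that $\theta>\frac12$ and $x_2=L$. Then $\sigma\kappa<0$ for $\sigma=1$. Choose $\psi\in C_c^\infty(\Omega)$ with $\|\psi-\hat y(0)\|\le\eta/4$. Apply Lemma \ref{lem4.2} with $f=B\hat\omega$, $\alpha_1=\hat\alpha(0)$ and accuracy $\eta/4$. For small $\tau'$, continuity of $\hat\alpha$ and $\hat y$ gives
\[
|\alpha(\tau')-\hat\alpha(\tau')|+\|y(\tau')-\hat y(\tau')\|\le\eta.
\]
Apply Lemma \ref{lem4.1} and then follow $\hat u$; this defines $u^-$. No equation is required of $u^+$, so we take $u^+=\hat u+(1-\frac t{2\tau})(\tilde u-\hat u)$. If $\theta<\frac12$ and $x_1=0$, then $\sigma\kappa<0$ for $\sigma=-1$, and we exchange the two sides.
\end{proof}

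\begin{theorem}\label{thm4.3}
Let $y_0\in H$, $z_d\in S$ and $\epsilon,\delta,T>0$ be arbitrary, and let $Q_0\subseteq Q$ be any nonempty open set. Problem \eqref{PT} with $y_T=0$ has an optimal solution if $\theta\ne\frac12$, or if $\theta=\frac12$ and $|k|\le k_0(L,\epsilon,Q_0)$. If $Q_0$ contains a rectangle as in case \textup{(c)} of Theorem \ref{thm4.2}, then \eqref{PT} has an optimal solution whenever $y_T$ is the final value of a trajectory.
\end{theorem}

\begin{proof}
Let $(\hat y,\hat\omega)$ be the trajectory in question; in the first assertion it is $(0,0)$. Use the control $\hat\omega+q$, where $q$ is given by Theorem \ref{thm4.2}(2) for the state reached at time $t_0$. By uniqueness, the state equals $\hat y$ on $[t_1,T]$. Thus an admissible pair exists, and Theorem \ref{thm4.1} applies.
\end{proof}

\section{First-order necessary optimality condition}

Let $e(y^*,\omega^*)=0$. Since $\mathcal E'(y^*)$ is an isomorphism, there is a unique $(\lambda^*,\mu^*)\in L^2(V)\times H$ such that
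\begin{equation}\label{5-1}
(Gy^*-z_d,Gm)_S+\langle\mathcal E'(y^*)m,(\lambda^*,\mu^*)\rangle=0\qquad\text{for all }m\in W.
\end{equation}
For $q\in U$, the derivative $m=y'(\omega^*)q$ solves $\mathcal E'(y^*)m=(Bq,0)$. Inserting it in \eqref{5-1} gives
\begin{equation}\label{5-2}
j'(\omega^*)q=\int_{Q_0}(\delta\omega^*-\lambda^*)q\,dx\,dt.
\end{equation}
For problem \eqref{P} this recovers the condition of \cite[Theorem 5.1]{WZ}: at a local optimal solution, $\delta\omega^*=\lambda^*$ in $Q_0$. Equivalently, $\mathcal L_c'(y^*,\omega^*,\lambda^*,\mu^*)=0$ for all $c\ge0$.

For \eqref{PT}, parabolic smoothing prevents the linearized terminal map from being onto $H$ in general. Theorem \ref{thm4.2}(1) replaces this surjectivity.

\begin{theorem}\label{thm5.1}
Let $\theta$, $k$ and $y_T$ be arbitrary, and assume that $Q_0$ contains a nonempty rectangle $(x_1,x_2)\times(t_0,T)$. Let $(y^*,\omega^*)$ be a local optimal solution of \eqref{PT}, and let $\lambda^*$ be given by \eqref{5-1}. There is a unique function $\varphi$, belonging to $W(0,T')$ for every $T'<T$, such that
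\begin{gather}
-\varphi_t-\epsilon\varphi_{xx}-\F'(y^*)^*\varphi_x=0\quad\text{in }Q,\label{5-3}\\
\delta\omega^*=\lambda^*+\varphi\quad\text{in }Q_0.\label{5-4}
\end{gather}
\end{theorem}

\begin{proof}
Step 1. Fix $T'\in(t_0,T)$. Let $q\in U$ vanish for $t>T'$, and put $m=y'(\omega^*)q$. At time $T'$ the state of $\omega^*+rq$ equals $y^*(T')+rm(T')+O(r^2)$. For small $r$, Theorem \ref{thm4.2}(1) on $(T',T)$ gives $q_r$ such that $\omega^*+rq+q_r$ is admissible for \eqref{PT} and
\[
\|q_r\|_U\le C|r|\,\|m(T')\|+O(r^2).
\]
Here $C$ is independent of $q$. Optimality gives $0\le rj'(\omega^*)q+j'(\omega^*)q_r+o(r)$. Using both signs of $r$, we obtain
\[
|j'(\omega^*)q|\le C\|m(T')\|.
\]
By the Hahn--Banach and Riesz theorems, there is $w\in H$ with $j'(\omega^*)q=(w,m(T'))$ for all such $q$. Let $\varphi^{T'}\in W(0,T')$ solve the backward parabolic equation \eqref{5-3} with final value $w$. Then
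\[
(w,m(T'))=\int_0^{T'}(Bq,\varphi^{T'})\,dt.
\]
By \eqref{5-2}, $\varphi^{T'}$ satisfies \eqref{5-4} in $Q_0\cap\{t<T'\}$.

Step 2. Let $\varphi\in W(0,T')$ solve \eqref{5-3} and vanish in $Q_0\cap\{t<T'\}$. We show that $\varphi=0$. Fix $t'\in(t_0,T')$. For small $r$, Theorem \ref{thm4.2}(1) steers $y^*(t')+r\varphi(t')$ to $y^*$ on $(t',T')$ with a correction of size $O(r)$. By Theorem \ref{thm3.1}, the resulting state satisfies $y-y^*=O(r)$ in $C([t',T'];H)$. Test the equation for $y-y^*$ with $\varphi$. The correction drops out, and
\[
-r\|\varphi(t')\|^2=\int_{t'}^{T'}\big(\F(y)-\F(y^*)-\F'(y^*)(y-y^*),\varphi_x\big)dt=O(r^2).
\]
Hence $\varphi=0$ on $(t_0,T')$. Uniqueness for \eqref{5-3} with a given final value shows that $\varphi=0$ on $(0,T')$.

It follows that the functions $\varphi^{T'}$ agree on their common domains. Together they define $\varphi$, and Step 2 also gives its uniqueness.
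\end{proof}

\section{Second-order sufficient optimality condition}

We return to problem \eqref{P}. In \cite[Theorem 6.1]{WZ}, coercivity is derived from smallness of the residual for two observers. We give a necessary and sufficient condition for every observer. The argument is the standard one for Legendre forms, see \cite{BS}.

Let $e(y^*,\omega^*)=0$ and $\delta\omega^*=\lambda^*$ in $Q_0$. All derivatives below are taken at $(y^*,\omega^*,\lambda^*,\mu^*)$. With $u^*=Ky^*$ and $v=Km$, we have
\begin{gather}
\mathcal L_0''[(m,q)]^2=\|Gm\|_S^2+\delta\|q\|_U^2-\int_Q\lambda_x^*\,\F''(y^*)[m,m],\label{6-1}\\
\F''(y^*)[m,m]=2(v^2-v_x^2)y^*+4(u^*v-u_x^*v_x)m.\notag
\end{gather}
The kernel of $e'$ consists of the pairs $(y'(\omega^*)q,q)$. Differentiate the identity $j(\omega)=\mathcal L_0(y(\omega),\omega,\lambda^*,\mu^*)$ twice and use \eqref{5-1}. This shows that \eqref{6-1} equals $j''(\omega^*)[q,q]$ on this kernel.

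\begin{lemma}\label{lem6.1}
If $j''(\omega^*)\ge0$, then its kernel $U_0$ is finite dimensional and $j''(\omega^*)$ is coercive on $U_0^\perp$.
\end{lemma}

\begin{proof}
For $m=y'(\omega^*)q$ and $\tilde m=y'(\omega^*)\tilde q$,
\[
\Big|\int_Q\lambda_x^*\,\F''(y^*)[m,\tilde m]\Big|\le C\|\lambda^*\|_{L^2(V)}\|y^*\|_{C(H)}\|m\|_{L^2(H)}\|\tilde m\|_{C(H)}.
\]
The map $q\mapsto m$ is compact into $L^2(H)$ and bounded into $C(H)$. By \eqref{6-1}, the Hessian is thus a compact perturbation of a coercive operator. It is self-adjoint and Fredholm, and the assertion follows.
\end{proof}

\begin{theorem}\label{thm6.1}
At a pair satisfying the first-order condition for \eqref{P}, the following are equivalent.
\begin{enumerate}
\item $\mathcal L_0''[(m,q)]^2>0$ for all nonzero $(m,q)\in\ker e'$.
\item $\mathcal L_0''$ is coercive on $\ker e'$.
\item $\mathcal L_c''$ is coercive on the whole space $X$ for all large $c$.
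\item For some $c_0>0$, $j(\omega)\ge j(\omega^*)+c_0\|\omega-\omega^*\|_U^2$ near $\omega^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $\ker e'$ the norms $\|(m,q)\|_X$ and $\|q\|_U$ are equivalent. So (1) implies (2) by Lemma \ref{lem6.1}, and (2) is equivalent to (4) by Taylor's formula. Since
\[
\mathcal L_c''[(m,q)]^2=\mathcal L_0''[(m,q)]^2+c\|e'(m,q)\|_Y^2,
\]
(3) implies (1). Finally assume (2). Write $m=y'(\omega^*)q+m_1$, so that $e'(m,q)=\mathcal E'(y^*)m_1$. There are $c_1,c_2>0$ such that
\[
\mathcal L_c''[(m,q)]^2\ge c_1\|q\|_U^2-C\|q\|_U\|m_1\|_W+(c\,c_2-C)\|m_1\|_W^2.
\]
This is coercive for large $c$.
\end{proof}

Whether or not these conditions hold, the cost grows at a finite order away from its global minimizers. We use a finite-dimensional reduction in the manner of Simon \cite{Si}, and the inequality of {\L}ojasiewicz \cite{Lo}. The latter says that if $g$ is real analytic near $0\in\mathbb R^n$ and $g(0)=0$, then $|g(\xi)|\ge c\dist(\xi,g^{-1}(0))^p$ near $0$ for some $c>0$ and $p\ge2$.

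\begin{theorem}\label{thm6.2}
For arbitrary data, let $\mathcal O$ be the set of optimal controls of \eqref{P}, and put $d(\omega)=\dist(\omega,\mathcal O)$. There are $c_0>0$ and $p\ge2$ such that
\[
j(\omega)-\min j\ge c_0\min\{d(\omega)^p,d(\omega)^2\}\qquad\text{for all }\omega\in U.
\]
\end{theorem}

\begin{proof}
Let $\omega^*\in\mathcal O$, and write $\omega=\omega^*+\xi+w$ with $\xi\in U_0$ and $w\in U_0^\perp$. By Lemma \ref{lem6.1} and the analytic implicit function theorem, the equation $\partial_wj=0$ has an analytic solution $w=w(\xi)$ near $0$, with $w(0)=0$. Put $g(\xi)=j(\omega^*+\xi+w(\xi))-\min j\ge0$. Near $\omega^*$, Taylor's formula in $w$ and the {\L}ojasiewicz inequality give
\[
j(\omega)-\min j\ge c\dist(\xi,g^{-1}(0))^p+c\|w-w(\xi)\|_U^2.
\]
Every zero $\xi'$ of $g$ gives a point $\omega^*+\xi'+w(\xi')$ of $\mathcal O$, and $w(\cdot)$ is locally Lipschitz. Hence $j(\omega)-\min j\ge c\,d(\omega)^p$ near $\omega^*$.

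By Theorem \ref{thm4.1}, $\mathcal O$ is compact. So this inequality holds, with common $c$ and $p$, whenever $d(\omega)\le d_0$, for some $d_0\in(0,1)$. On $\{d\ge d_0\}$, the same theorem shows that $j-\min j$ has a positive lower bound. Together with $j(\omega)\ge\frac\delta2\|\omega\|_U^2$, this gives $j-\min j\ge c\,d^2$ there.
\end{proof}

\end{document}
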